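\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\HL}{\mathbb H_L}
\newcommand{\dd}{\delta_{\mathsf{Diag}}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\het}{\mathrm{het}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\fB}{\mathfrak B}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
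\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Two-Sample Inference for Persistence Diagrams with Latent Templates:\\
Exact Noise Threshold and Sharp Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference between two latent persistence diagrams is visible in
population mean embeddings only if it survives missing features and
location noise. Bagchi, Majhi, Mitra and Virk bounded the sample
complexity of the resulting test for certified template pairs, over
restricted scale ranges, with constants that depend on the embedding and
the model class. We determine this complexity in their
template--thinning--perturbation model, for a fixed finite landmark
embedding, with no certification condition and at every scale. For
diagrams with at most $n$ arbitrarily dependent features, prevalence
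bound $\pmin\leq1/2$, and error probabilities $\alpha$ and $\beta$, it is
of order $n^2\pmin^{-1}\gamma^{-2}\log\{1/(\alpha\wedge\beta)\}$. Here
$\gamma$ is an explicit margin, and testing is impossible when it
vanishes. The result covers common and feature-specific prevalence. Under
common prevalence, for odd $n$ and sub-Gaussian noise of scale $\sigma$
and tail constant $A_0$, a template separation $\tau$ is uniformly
detectable exactly when $\tau>\sigma\sqrt{8\log\{A_0(n+1)\}}$. The earlier
guarantee requires $\tau\gtrsim n\sigma$. When $\tau$ exceeds the threshold
by a constant factor, we also find the sharp effect of within-diagram
dependence, which ranges from order $n$ to order $n^2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A persistence diagram lists the scales at which the topological features
of a data object appear and disappear. When each subject in a study
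supplies one diagram, two groups can be compared by summing landmark
responses over the points of each diagram and averaging within groups.
Planning such a study requires knowing how many subjects are needed to
detect a given geometric difference.

\citet{BMMV} posed this question in a template--thinning--perturbation
model. The diagrams of a population are noisy, incomplete copies of a
latent template with at most $n$ points. The features are unlabeled, and
their joint law is unrestricted. The null hypothesis is equality of mean
embeddings. Under the alternative, the two templates are at bottleneck
distance at least $\tau$. Their Theorem~3.1 turns a lower-distortion
certificate for the templates into a population margin $g(\tau)$, and
their Theorem~5.2 bounds the minimax number of diagrams per group by
\begin{equation}
\label{eq:earlier}
\frac{2(1-\alpha-\beta)^2}{C_{\KL}\,g(\tau)^2}
\leq m^*\leq
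\frac{2v^2}{g(\tau)^2}\left(\alpha^{-1/2}+\beta^{-1/2}\right)^2.
\end{equation}
Here $v^2$ bounds the covariance traces, and $C_{\KL}$ depends on the
embedding and the class.

The two sides of \eqref{eq:earlier} agree only in the power of
$g(\tau)$, and only over restricted scale ranges. They leave open the
dependence on cardinality, prevalence, and the error probabilities. The
templates must also satisfy a coherence or non-interference condition.
Finally, the margin subtracts the sum of all noise scales from the
certificate. With $n$ features of noise scale $\sigma$, it is positive
only if $\sigma\lesssim\tau/n$.

We obtain bounds that match in all of these parameters. Consider first
common prevalence $p\geq\pmin$ and displacement tails bounded by
$A_0\exp(-t^2/2\sigma^2)$, and put
$$
\gamma=\left[1-(n+1)A_0\exp\left(-\frac{\tau^2}{8\sigma^2}\right)\right]_+.
$$
For a sufficiently fine fixed grid of landmarks, odd $n\geq5$, and
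$\pmin\leq1/2$, we prove that
\begin{equation}
\label{eq:intro-rate}
m^*\asymp\frac{n^2}{\pmin\gamma^2}\log\frac1{\alpha\wedge\beta}.
\end{equation}
The constants depend on $A_0$ alone, and every template pair at distance
at least $\tau$ is allowed. The formula holds arbitrarily close to the
threshold $\gamma=0$. At the threshold, two such templates can generate
the same diagram law. Theorem~\ref{thm:main} gives \eqref{eq:intro-rate}
for all $n\geq5$ in a form that permits feature-specific noise scales and
prevalences.

The population argument uses Hall's theorem in place of a distortion
certificate. It produces a union of at most $n$ squares on which the
expected counts differ by at least $p\gamma$. The main difficulty is to
find such a set from the data. A uniform deviation bound over all unions
of squares would cost an extra factor $n$. We avoid this loss by
examining the boundary of a candidate set at two widths. If a boundary
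layer has large mass, a coarser set already separates the populations.
If it has small mass, the next finer set can be estimated accurately.

The factor $n^2$ is caused by dependence. Suppose the features can be
divided into $\kappa$ groups, each consisting of independent features,
and that $\tau$ exceeds the threshold by a constant factor.
Theorem~\ref{thm:dependence} shows that $n^2$ is then replaced by
$\kappa n$, again with a matching lower bound.

\paragraph{Related work.}
The model and the testing problem are those of \citet{BMMV}, who use the
certificates of PLACE and PALACE \citep{PLACE,PALACE}. \citet{Local} give
simultaneous intervals for local mean contrasts, and a detection
guarantee for one displaced feature with bounded noise against a common
background. TEMPLE \citep{TEMPLE} is a linear embedding with
unconditional lower gauges on diagrams and mean measures, and that paper
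also studies the local power of permutation tests. \citet{HKK} obtain
minimax rates for smooth persistence intensities separated in a weighted
$L^2$ norm. Our alternatives are specified through latent templates,
and their mean measures need not have densities. A separation of order
$\sigma\sqrt{\log n}$ also appears in feature matching
\citep{CollierDalalyan}, where it is imposed between distinct features.
Here the features of a template may coincide.

Several devices in the proofs are borrowed. Learning a witness on one
subsample and testing it on another is a standard approach
\citep{Kubler}. The reduction of graph cuts to a spanning tree and a
depth-first order follows \citet{Sharpnack} and \citet{Padilla}.
Measuring dependence by a partition into independent groups follows
\citet{Janson}.

\paragraph{Organization of the paper.}
Section~\ref{sec:diagrams} fixes the diagram space and the embedding.
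Section~\ref{sec:population} defines the alternative classes and gives
the population bound. Section~\ref{sec:testing} states the minimax
results and compares them with \eqref{eq:earlier}.
Section~\ref{sec:discussion} lists what remains open. The proofs are in
the appendices.

\section{Random Diagrams and Their Landmark Embedding}
\label{sec:diagrams}

This section recalls the notation of \citet{BMMV} and introduces the
embedding that defines the null hypothesis.

\subsection{Bottleneck geometry and mean measures}

Fix $L>0$ and an integer $n\geq5$. Let
$\HL=\{(b,d)\in[0,L]^2:b<d\}$, and let $\mathcal D_n$ be the set of
multisets of at most $n$ points of $\HL$. Write $\dd(b,d)=(d-b)/2$, and
adjoin an absence state $\varnothing$ with $\dd(\varnothing)=0$. The
formulas
$$
d_0(x,y)=\min\bigl\{\|x-y\|_\infty,\ \max\{\dd(x),\dd(y)\}\bigr\},
\qquad d_0(x,\varnothing)=\dd(x)
$$
define a metric. If two diagrams are padded with copies of $\varnothing$
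to lists of length $n$, their bottleneck distance $d_B$ is the minimum,
over bijections between the lists, of the largest $d_0$-distance between
paired entries \citep[Appendix~A.2]{BMMV}. The counting measure of $D$ is
$N_D$. The mean measure of a law $P$ on $\mathcal D_n$ is
$\Lambda_P=\E_PN_X$.

The diameter of $\mathcal D_n$ is $L/2$. Throughout, we fix any scale
$0<\tau\leq L/2$ and put $R=\tau/2$. A \emph{center set} is a nonempty
set $\Gamma$ of at most $n$ points of $\HL$, each with $\dd\geq\tau$. For
$0<t\leq\tau$, let
$$
U_t=U_t(\Gamma):=\{x:d_0(x,\Gamma)<t\}.
$$
This is the intersection of $\HL$ with a union of at most $n$ open
axis-parallel squares of side $2t$. On $U_t$ we have $\dd>\tau-t$.

\subsection{A finite additive embedding}
\label{sec:embedding}

Let $w>0$ be such that $L/w$ is an integer. The landmarks are the points
of $\mathcal G_w=\{a\in w\mathbb Z^2\cap\HL:\dd(a)\geq w\}$, and
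$$
\Phi_w(D):=\Bigl(\sum_{x\in D}\varphi_a(x)\Bigr)_{a\in\mathcal G_w},
\qquad
\varphi_a(x):=\prod_{i=1}^2\bigl[1-|x_i-a_i|/w\bigr]_+.
$$
Each landmark response is nonnegative, vanishes on the diagonal, and is
$2/w$-Lipschitz for $\|\cdot\|_\infty$. It is therefore $2/w$-Lipschitz
for $d_0$. Thus $\Phi_w$ is a finite-dimensional instance of the additive
interface of \citet[Assumption~3.3]{BMMV}, and it does not depend on the
data. The null class is
$$
\mathfrak H_0(w):=\bigl\{(P,Q):\E_P\Phi_w(X)=\E_Q\Phi_w(Y)\bigr\}.
$$
It places no model or covariance restriction on the laws $P$ and $Q$.

Our tests use the probabilistic form of linear binning. The functions
$\varphi_a$, taken over all $a\in w\mathbb Z^2$, sum to one. To
\emph{round} a diagram, move each point $x$ independently to the vertex
$a$ with probability $\varphi_a(x)$, and replace it by $\varnothing$ if
$a\notin\mathcal G_w$. A point moves by at most $2w$ in $d_0$. The
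expected number of rounded points at a landmark is the corresponding
coordinate of the mean embedding. Hence $(P,Q)\in\mathfrak H_0(w)$ exactly
when the rounded diagrams have equal mean measures.

\section{Population Separation without a Certificate}
\label{sec:population}

We now describe the alternatives and show that their mean measures
differ on a union of squares. Nothing in this section depends on an
embedding.

\subsection{The template model and the alternative classes}

\begin{assumption}[Template model with sub-Gaussian perturbations]
\label{ass:model}
The laws $P$ and $Q$ have disjoint feature sets $\cJ_P$ and $\cJ_Q$, each
of size at most $n$. Every $j\in\cJ:=\cJ_P\cup\cJ_Q$ has a template point
$z_j\in\HL$, an indicator $I_j$ with $\Pr(I_j=1)=p_j>0$, and a random
location $Z_j\in\HL$ such that
$$
\Pr\{d_0(Z_j,z_j)>t\mid I_j=1\}\leq
T_j(t):=A_0\exp\left(-\frac{t^2}{2\sigma_j^2}\right),\qquad t>0.
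$$
Here $A_0>1$ is fixed, and $\sigma_j=0$ means $T_j=0$. A diagram
$X\sim P$ has $N_X=\sum_{j\in\cJ_P}I_j\delta_{Z_j}$, and its template is
the multiset $D_P^\star=\{z_j:j\in\cJ_P\}$. The same holds for $Q$. The
joint law of the features of one diagram is arbitrary.
\end{assumption}

By continuity, the tail bound also holds for the event
$d_0(Z_j,z_j)\geq t$. Define the prevalence level and the aggregate tail
by
$$
p:=\max_{j\in\cJ}p_j,\qquad \cL(t):=\sum_{j\in\cJ}p_jT_j(t).
$$

With unequal prevalences, bottleneck distance is not identifiable. Two
coincident features of prevalence $1/4$ that never appear together look
like one feature of prevalence $1/2$. We therefore measure the prevalence
that cannot be matched at scale $\tau$. Call a subset $A$ of $\cJ_P$ or
of $\cJ_Q$ \emph{persistent} if $\dd(z_j)\geq\tau$ for all $j\in A$. Let
$\cN(A)$ consist of the features $i$ of the other population with
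$d_0(z_i,z_j)<\tau$ for some $j\in A$. The \emph{separated mass} is
$$
\mathsf s_\tau:=\max_{A\text{ persistent}}
\Bigl\{\sum_{j\in A}p_j-\sum_{i\in\cN(A)}p_i\Bigr\}.
$$

\begin{definition}[Alternative classes at scale $\tau$]
\label{def:classes}
Fix $\pmin\in(0,1]$, $\overline e\geq0$, and $\eta\in(0,1]$. Both classes
consist of pairs $(P,Q)$ having a representation as in
Assumption~\ref{ass:model} with $p\geq\pmin$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Common prevalence.} In $\fB_\com(\tau)$, all $p_j$ are
equal, $d_B(D_P^\star,D_Q^\star)\geq\tau$, and any $n+1$ or fewer of the
numbers $T_j(R)$, $j\in\cJ$, have sum at most $\overline e$. The margin is
$\gamma_\com:=[1-\overline e]_+$.
\item \textbf{Feature-specific prevalence.} In $\fB_\het(\tau)$,
$\mathsf s_\tau\geq\eta p$ and $\cL(R)\leq\overline ep$. The margin is
$\gamma_\het:=[\eta-\overline e]_+$.
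\end{enumerate}
\end{definition}

\subsection{A sharp population lower bound}

For $0\leq s<R$, put $\omega(s):=\cL(R-s)-\cL(R)$.

\begin{theorem}[Population separation under two prevalence regimes]
\label{thm:population}
Let $r\in\{\com,\het\}$, $\gamma_r>0$, and $(P,Q)\in\fB_r(\tau)$. After
exchanging $P$ and $Q$ if necessary, there is a center set $\Gamma^\star$
whose neighborhoods satisfy
\begin{equation}
\label{eq:population}
\Lambda_P(U_{R-s})-\Lambda_Q(U_{R+s})\geq p\gamma_r-\omega(s),
\qquad 0\leq s<R.
\end{equation}
In particular, $\sup_S|\Lambda_P(S)-\Lambda_Q(S)|\geq\pmin\gamma_r$, where
$S$ ranges over Borel sets. If $\pmin\leq1/2$, some pair in $\fB_r(\tau)$
attains this bound.
\end{theorem}

Appendix~\ref{app:population} contains the proof. A feature reduces the
signal only when it moves by at least $\tau/2$. The penalty is thus a sum
of tail probabilities, whereas that of \citet[Theorem~3.1]{BMMV} is a sum
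of mean displacements.

\section{Minimax Theory for Two-Sample Testing}
\label{sec:testing}

We observe $m$ independent diagrams from each of $P$ and $Q$, the two
samples being independent. For an alternative class $\fB$, let
$m^*(\fB)$ be the least $m$ for which some possibly randomized test has
level at most $\alpha$ over $\mathfrak H_0(w)$ and power at least
$1-\beta$ over $\fB$. We assume $0<\alpha,\beta\leq1/4$ throughout.

\subsection{Arbitrary dependence within diagrams}

\begin{theorem}[Sharp minimax sample complexity]
\label{thm:main}
Let $r\in\{\com,\het\}$ and $\pmin\leq1/2$. If $\gamma_r=0$, then
$m^*(\fB_r(\tau))=\infty$. If $\gamma_r>0$ and
\begin{equation}
\label{eq:mesh}
w\leq\frac{\gamma_r\tau}{250\log(2A_0n)},
\end{equation}
then, for a constant $C$ that depends only on $A_0$,
$$
\frac1{288}\,\frac{n^2}{\pmin\gamma_r^2}\log\frac1{\alpha\wedge\beta}
\leq m^*(\fB_r(\tau))\leq
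C\,\frac{n^2}{\pmin\gamma_r^2}\log\frac1{\alpha\wedge\beta}.
$$
The upper bound holds for all $\pmin\leq1$. The lower bound and the
impossibility statement hold even if level is required only when $P=Q$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:hard}, and the upper bound
in Appendix~\ref{app:main-upper}. The rate applies to every null class
between $\{P=Q\}$ and $\mathfrak H_0(w)$. These include equality of mean
measures and the mean null of any embedding that contains the
coordinates of $\Phi_w$. The lower bound applies to every embedding,
additive or not. The test does not need to know the templates, the
prevalences, or the individual noise scales.

\begin{corollary}[Exact noise threshold]
\label{cor:threshold}
Let $n$ be odd, $\pmin\leq1/2$, and $\sigma>0$. Consider all pairs with
common prevalence $p\geq\pmin$, template distance at least $\tau$, and
$\sigma_j\leq\sigma$ for every $j$. The conclusions of
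Theorem~\ref{thm:main} hold for this class with margin
$$
\gamma=\bigl[1-(n+1)A_0\exp\{-\tau^2/(8\sigma^2)\}\bigr]_+.
$$
Thus uniform testing is possible if and only if
$\tau>\sigma\sqrt{8\log\{A_0(n+1)\}}$. For even $n$, the upper bound is
unchanged, and the lower bound holds with $n$ in place of $n+1$ in the
margin.
\end{corollary}

\subsection{Limited dependence within diagrams}

For an integer $1\leq\kappa\leq n$, let $\fB^\kappa(\tau)$ consist of the
pairs with common prevalence $p\geq\pmin$ and template distance at least
$\tau$ that satisfy two further conditions. First,
\begin{equation}
\label{eq:stronger-noise}
\sum_{j\in\cJ}T_j(\tau/20)\leq\frac12.
\end{equation}
This holds if $\tau\geq20\sqrt{2\log(4A_0n)}\max_j\sigma_j$. Second, each
of $\cJ_P$ and $\cJ_Q$ has a partition into at most $\kappa$ groups such
that the pairs $(I_j,Z_j)$ within a group are mutually independent. The
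partitions are unknown. The case $\kappa=1$ is independence, and
$\kappa=n$ imposes no restriction. Independent blocks of at most $\kappa$
features satisfy the condition.

\begin{theorem}[The cost of dependence]
\label{thm:dependence}
Let $\pmin\leq1/2$ and $w\leq\tau/160$. For a universal constant $C$,
$$
\frac1{32}\,\frac{\kappa n}{\pmin}\log\frac1{\alpha\wedge\beta}
\leq m^*(\fB^\kappa(\tau))\leq
C\,\frac{\kappa n}{\pmin}\log\frac1{\alpha\wedge\beta}.
$$
The upper bound holds for all $\pmin\leq1$. The lower bound holds even if
level is required only when $\Lambda_P=\Lambda_Q$.
\end{theorem}

The proof is in Appendices~\ref{app:hard-dependence}
and~\ref{app:tree}. The dependence condition is used only for power. The
test keeps its level over all of $\mathfrak H_0(w)$.

\subsection{Relation to the certified classes and scope of the results}
\label{sec:comparison}

Let $\mathfrak A_r(\tau)$ and $g_r(\tau)$ be the classes and margins of
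\citet[Definition~5.1]{BMMV}, for a configuration $\nu$ with certificate
$\rho_-(\tau;\nu)$ and point-level Lipschitz constant $L_\nu$. The PLACE
and PALACE certificates listed in their Appendix~A.4 all satisfy
$\rho_-(\tau;\nu)\leq L_\nu\tau$.

\begin{proposition}[Inclusion of the certified common-prevalence class]
\label{prop:inclusion}
If $\rho_-(\tau;\nu)\leq L_\nu\tau$ and $g_\com(\tau)>0$, then
$\mathfrak A_\com(\tau)\subseteq\fB_\com(\tau)$ with $\overline e=0.97$ and
the same $\pmin$.
\end{proposition}

One test therefore has uniform power over all these certified classes
with $O(n^2\pmin^{-1}\log\{1/(\alpha\wedge\beta)\})$ diagrams. This number
does not grow as $\tau$ or the certificate tends to zero. The two
feature-specific classes are defined differently. Ours uses separated
mass where $\mathfrak A_\het(\tau)$ uses the condition number of a response
operator, and we claim no inclusion between them.

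Our upper bounds use the embedding $\Phi_w$ and a statistic other than
the norm of the mean difference. They are not asserted for the mean null
of an arbitrary configuration, which may contain members of
$\fB_r(\tau)$. The improvement in $\alpha$ and $\beta$ does carry over.

\begin{remark}[Error probabilities for an arbitrary configuration]
Keep the embedding, null class, and hypotheses under which
\eqref{eq:earlier} is stated. A majority vote over independent
repetitions of that test, each with errors $1/4$, gives the upper bound in
$$
\frac{\log(1/\alpha)}{4C_{\KL}\,g_r(\tau)^2}
\leq m^*\leq
\left\lceil\frac{32v^2}{g_r(\tau)^2}\right\rceil
\left\lceil8\log\frac1{\alpha\wedge\beta}\right\rceil.
$$
The lower bound follows from the information comparison of
\citet[Lemma~5.1]{BMMV} and \eqref{eq:two-point} below.
\end{remark}

\section{Discussion}
\label{sec:discussion}

In the template model, the worst-case difficulty of testing is governed
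by expected counts. Separated templates leave one unmatched feature,
noise removes a fraction $1-\gamma$ of its mass, and the remainder must be
detected against the fluctuations of the other features. Not knowing
where the unmatched mass lies costs only a constant factor. A finite
additive embedding loses nothing in this comparison, since the rate for
its mean null equals the rate for the null $P=Q$.

Some cases remain open. Our lower bounds assume $\pmin\leq1/2$, so they do
not settle the complete-feature class $\pmin=1$. The rate under limited
dependence is not determined close to the threshold or for
feature-specific prevalence. The upper-bound constants have not been
optimized. The test behind Theorem~\ref{thm:dependence} needs only cell
counts and a spanning forest, but we do not know a polynomial-time
implementation of the search behind Theorem~\ref{thm:main}.

\appendix

\section*{Appendix: Technical Details}

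\section{Proofs of the Population Results}
\label{app:population}

\begin{lemma}[Hall obstruction with a diagonal]
\label{lem:hall}
Suppose $d_B(D_P^\star,D_Q^\star)\geq\tau$. After exchanging $P$ and $Q$ if
necessary, there are a persistent set $A\subseteq\cJ_P$ and a set
$B\subseteq\cJ_Q\setminus\cN(A)$ with $|A|+|B|\leq n+1$ and
$|\cJ_Q\setminus B|\leq|A|-1$. In particular, $|\cN(A)|<|A|$.
\end{lemma}

\begin{proof}
Pad both templates to $n$ slots, and join two slots of different
templates when their $d_0$-distance is less than $\tau$. This bipartite
graph has no perfect matching. By Hall's theorem, there are slot sets
$A$ and $\widetilde B$, one on each side, with $|A|+|\widetilde B|=n+1$ and
no edge between them. Since $d_0(x,y)\leq\max\{\dd(x),\dd(y)\}$, they
cannot both contain a slot with $\dd<\tau$. By symmetry, assume that $A$
contains none. Then $A$ is a persistent set of features. Let $B$ consist
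of the slots of $\widetilde B$ that are not padding. Every feature in
$\cJ_Q\setminus B$ is one of the $|A|-1$ slots outside $\widetilde B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
For $r=\com$, take $A$ and $B$ from Lemma~\ref{lem:hall}. For $r=\het$,
take a set $A$ that attains $\mathsf s_\tau$, assume by symmetry that
$A\subseteq\cJ_P$, and put $B=\cJ_Q\setminus\cN(A)$. In both cases,
$$
\sum_{j\in A}p_j-\sum_{j\in\cJ_Q\setminus B}p_j
-\sum_{j\in A\cup B}p_jT_j(R)\geq p\gamma_r.
$$
Let $\Gamma^\star=\{z_j:j\in A\}$. A feature in $A$ that appears outside
$U_{R-s}$ has moved by at least $R-s$. So has a feature in $B$ that
appears inside $U_{R+s}$, because its template point is at distance at
least $2R$ from $\Gamma^\star$. Hence
$$
\Lambda_P(U_{R-s})\geq\sum_{j\in A}p_j\{1-T_j(R-s)\},\qquad
\Lambda_Q(U_{R+s})\leq\sum_{j\in\cJ_Q\setminus B}p_j
+\sum_{j\in B}p_jT_j(R-s).
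$$
Subtracting and using
$\sum_{j\in A\cup B}p_j\{T_j(R-s)-T_j(R)\}\leq\omega(s)$ proves
\eqref{eq:population}. The pair in Lemma~\ref{lem:hard} attains the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inclusion}]
Members of $\mathfrak A_\com(\tau)$ have common prevalence at least
$\pmin$ and template distance at least $\tau$. Positivity of
$g_\com(\tau)$ implies
$A_0L_\nu\sqrt{\pi/2}\sum_j\sigma_j<\rho_-(\tau;\nu)\leq L_\nu\tau$. Since
$u\exp(-u^2/8)\leq2\mathrm e^{-1/2}$ for $u>0$,
$$
\sum_jT_j(R)\leq\frac{2\mathrm e^{-1/2}A_0}{\tau}\sum_j\sigma_j
<2\mathrm e^{-1/2}\sqrt{2/\pi}<0.97.
$$
This is the required noise condition.
\end{proof}

\section{Proofs of the Minimax Lower Bounds}

Write $\kl(u\|u')$ for the divergence between Bernoulli laws. It
satisfies
$$
u\log(1/u')-\log2\leq\kl(u\|u')\leq\frac{(u-u')^2}{u'(1-u')}.
$$
Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of one pair $(X,Y)$ under a
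null and an alternative. Suppose a test based on $m$ pairs has errors at
most $\alpha,\beta\leq1/4$. Data processing and the first inequality give
\begin{equation}
\label{eq:two-point}
m\KL(\mathsf P_1\|\mathsf P_0)\geq\tfrac14\log(1/\alpha),\qquad
m\KL(\mathsf P_0\|\mathsf P_1)\geq\tfrac14\log(1/\beta).
\end{equation}
Both constructions use the points $x_t=(t,L)$, $0\leq t\leq\tau$. Note that
$\dd(x_0)=L/2\geq\tau$, $d_0(x_0,x_\tau)=\tau$, and
$d_0(x_t,x_{t'})\leq|t-t'|$.

\subsection{Hard pairs under arbitrary dependence}
\label{app:hard}

\begin{lemma}[A perturbation law shared by two centers]
\label{lem:bridge}
Let $a\geq1$, $\sigma\geq0$, and $T(t)=A_0\exp(-t^2/2\sigma^2)$. Suppose
$\theta:=2aT(R)\leq1$. There is a measure $H$ of mass $\theta$ on
$[0,\tau]$, symmetric about $R$, with $H((t,\tau])\leq aT(t)$ for all $t>0$.
\end{lemma}

\begin{proof}
If $\sigma=0$, take $H=0$. Otherwise define $H$ on $(R,\tau]$ by
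$H((t,\tau])=aT(t)$ for $R\leq t<\tau$, and reflect it about $R$. For $t<R$
we then have $H((t,\tau])=\theta-aT(\tau-t)$. It remains to show that
$$
f(u):=a\{T(R-u)+T(R+u)\}
=\theta\exp\left(-\frac{u^2}{2\sigma^2}\right)\cosh\frac{uR}{\sigma^2}
\geq\theta,\qquad0\leq u\leq R.
$$
Because $\tanh(y)/y$ decreases on $(0,\infty)$, $\log f$ is a concave
function of $u^2$. Its minimum is thus at an endpoint, where
$f(0)=\theta$ and $f(R)\geq aA_0\geq\theta$.
\end{proof}

\begin{lemma}[Hard pair]
\label{lem:hard}
Let $p=\pmin\leq1/2$, $\gamma=\gamma_r$, and $k=\lfloor(n-1)/2\rfloor$.
There are $(P,Q)\in\fB_r(\tau)$ and a law $P_0$ such that
$\Lambda_P-\Lambda_Q=p\gamma(\delta_{x_0}-\delta_{x_\tau})$ and both
divergences between $P\otimes Q$ and $P_0\otimes P_0$ are at most
$8p\gamma^2/k^2$. If $\gamma=0$, then $P=Q$.
\end{lemma}

\begin{proof}
For $r=\com$, put $\eta=1$ and $a=k+1$. For $r=\het$, put $a=1$. Let
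$\theta=\min\{1,\overline e/\eta\}$, so that $\gamma=\eta(1-\theta)$.
Choose $\sigma\geq0$ with $2aT(R)=\theta$, and take $H$ from
Lemma~\ref{lem:bridge}.

Let $\mathsf M(u,u')$ be the law of the union of three independent parts.
The first is $k$ copies of $x_0$ with probability $u$, and is otherwise
empty. The second is $k$ copies of $x_\tau$ with probability $u'$, and is
otherwise empty. The third is a single point $x_t$, where $t$ has the
subprobability law $\eta pH$, and is empty with probability
$1-\eta p\theta$. Put $p'=p(1+\gamma/k)$. Since $k\geq2$, we have
$p'\leq3/4$. Define
$$
P=\mathsf M(p',p),\qquad Q=\mathsf M(p,p'),\qquad P_0=\mathsf M(p,p).
$$
The formula for $\Lambda_P-\Lambda_Q$ and the claim for $\gamma=0$ are
immediate. By data processing, the two divergences are at most
$2\kl(p'\|p)$ and $2\kl(p\|p')$. Each is at most
$2(p\gamma/k)^2/(p/4)=8p\gamma^2/k^2$.

We next represent $P$ in the template model. Its template has $k$
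ordinary features at $x_0$, one special feature at $x_0$, and $k$ ordinary
features at $x_\tau$. The ordinary features produce the first two parts,
and the special feature produces the third, with one modification. The
event that the first part is present and the third is empty has
probability at least $p-\eta p\theta\geq p\gamma$. Using extra
randomization, choose a subevent of probability exactly $p\gamma$. On this
subevent, let the special feature appear at $x_0$ in place of a uniformly
chosen ordinary feature at $x_0$. The observed diagram is unchanged.

Each ordinary feature at $x_0$ now has prevalence $p'-p\gamma/k=p$, as do
those at $x_\tau$. None of them is perturbed. The special feature has
prevalence $\eta p\theta+p\gamma=\eta p$. Given that it appears, its
parameter $t$ has law $H+(1-\theta)\delta_0$, so its displacement tail is
at most $aT$. By the symmetry of $H$, the law $Q$ has the same
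representation with the special feature at $x_\tau$.

For $r=\het$, the two special features have scale $\sigma$, and
$\cL(R)=2\eta pT(R)=\eta p\theta\leq\overline ep$. Taking $A$ to be all
features of $P$ at $x_0$ gives $\mathsf s_\tau\geq\eta p$.

For $r=\com$, permute the labels of the $k+1$ features of $P$ at $x_0$
uniformly at random, and do the same for $Q$ at $x_\tau$. These $2(k+1)$
features then have prevalence $p$ and displacement tail at most
$aT/(k+1)=T$. Hence $\sum_jT_j(R)=\theta\leq\overline e$. The template of
$P$ has one more copy of $x_0$ than that of $Q$. Some copy must be paired
with $x_\tau$ or $\varnothing$, so the template distance is at least $\tau$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\gamma_r=0$, the hard pair is also a null pair, so no test has errors
at most $1/4$. Otherwise combine Lemma~\ref{lem:hard} with
\eqref{eq:two-point}, and use $k\geq n/3$, which holds for $n\geq5$.
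\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Put $T(R)=A_0\exp\{-\tau^2/(8\sigma^2)\}$. The class is contained in
$\fB_\com(\tau)$ with $\overline e=(n+1)T(R)$, so the upper bound of
Theorem~\ref{thm:main} applies. It contains the hard pair built for
$\overline e=2(k+1)T(R)$, whose noise scales are at most $\sigma$. Finally,
$2(k+1)$ equals $n+1$ for odd $n$ and $n$ for even $n$.
\end{proof}

\subsection{Hard pairs under limited dependence}
\label{app:hard-dependence}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dependence}]
Put $p=\pmin$, $K=\lfloor n/\kappa\rfloor$, and $k=K\kappa\geq n/2$. Let
$P_u$ be the law of $K$ independent blocks, each consisting of $\kappa$
copies of $x_0$ and present with probability $u$. Let $Q$ be the law of
$k-1$ copies of $x_0$, present independently with probability $p$. Forming
groups with one feature from each block shows that
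$(P_p,Q)\in\fB^\kappa(\tau)$. For $u=p(1-1/k)$, the laws $P_u$ and $Q$ have
the same mean measure. Both divergences between $P_p$ and $P_u$ are at
most $K(p/k)^2/(p/4)\leq8p/(\kappa n)$. Apply \eqref{eq:two-point}.
\end{proof}

\section{Proofs of the Minimax Upper Bounds}

In this appendix every diagram is first rounded as in
Section~\ref{sec:embedding}. The symbols $X$, $Y$, $Z_j$, $\Lambda_P$, and
$\Lambda_Q$ refer to the rounded objects, while $\cL$ and $\omega$ are
unchanged. Sets matter only through their intersections with the finite
set $\mathcal G_w$, so all maxima and selection rules are measurable. Put
$$
\Delta:=\Lambda_P-\Lambda_Q,\qquad\Lambda:=\Lambda_P+\Lambda_Q,
$$
and use hats for sample averages. Since rounding moves points by at most
$2w$,
\begin{equation}
\label{eq:rounded-tail}
\sum_{j\in\cJ}\Pr\{I_j=1,\ d_0(Z_j,z_j)\geq t\}\leq\cL(t-2w),\qquad t>2w.
\end{equation}
For the same reason, \eqref{eq:population} holds for the rounded measures
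with $\omega(s+2w)$ in place of $\omega(s)$, provided $s+2w<R$.

\subsection{From separating sets to a test}

\begin{lemma}[Validation and amplification]
\label{lem:reduction}
Let $\fB$ be a class of pairs with prevalence levels $p\in[\pmin,1]$. Let
$0<b\leq1$, $v\geq n$, and $K\geq1$. Suppose that for each $q\in(0,1]$ there
is a rule that uses at most $Kv/(qb^2)$ diagrams per group and lists at
most ten sets. Suppose also that every pair in $\fB$ with $q/2<p\leq q$
has the following properties.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $9/10$, some listed set $S$ has
$|\Delta(S)|\geq qb$.
\item For every set $S$, $\Var N_X(S)\leq qv$ and $\Var N_Y(S)\leq qv$.
\end{enumerate}
Then $m^*(\fB)\leq CKv\,\pmin^{-1}b^{-2}\log\{1/(\alpha\wedge\beta)\}$ for a
universal constant $C$.
\end{lemma}

\begin{proof}
Fix $q$, run the rule, and draw $m\geq2$ fresh diagrams from each group.
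For a listed set $S$, the differences $N_{X_i}(S)-N_{Y_i}(S)$ are
conditionally i.i.d.\ in $[-n,n]$ with mean $\Delta(S)$. Let
$\widehat V(S)$ be their unbiased sample variance. The empirical Bernstein
inequality \citep[Theorem~4]{MaurerPontil}, applied to both tails, shows
that with probability at least $39/40$,
\begin{equation}
\label{eq:bernstein}
|\widehat\Delta(S)-\Delta(S)|\leq
\sqrt{\frac{2\widehat V(S)\log160}{m}}+\frac{14n\log160}{3(m-1)}.
\end{equation}
Reject if $|\widehat\Delta(S)|$ exceeds the right side for some listed $S$.
Under $\mathfrak H_0(w)$ we have $\Delta=0$, so the level is at most $1/4$.

Consider an alternative with $q/2<p\leq q$. By Markov's inequality,
$\widehat V(S)\leq20qv$ with probability at least $9/10$ for each listed
set. Hence, with probability at least $1-1/10-1/40-1/10>3/4$, some listed
set satisfies $|\Delta(S)|\geq qb$, \eqref{eq:bernstein}, and this variance
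bound. If $m\geq Cv/(qb^2)$, the right side of \eqref{eq:bernstein} is then
less than $qb/2$, and the test rejects. By Hoeffding's inequality, a
majority vote over $\lceil8\log(1/u)\rceil$ independent repetitions
reduces both errors to $u$.

Let $I=\lfloor\log_2(1/\pmin)\rfloor$. For $i=0,\ldots,I$, run the amplified
test with $q=2^{-i}$ and $u_i=2^{i-I-1}(\alpha\wedge\beta)$, and reject if
any of these tests rejects. The level is at most $\sum_iu_i\leq\alpha$.
Every $p\in[\pmin,1]$ lies in one interval $(2^{-i-1},2^{-i}]$, so the
power is at least $1-\beta$. The claim follows from
$\sum_i2^i\log(1/u_i)\leq C2^I\log\{1/(\alpha\wedge\beta)\}$.
\end{proof}

\subsection{Empirical counts on unions of squares}

Unions of $n$ sets from a fixed class can have VC dimension of order
$n\log n$; see \citet{Csikos}. For translates of a square there is no
logarithm.

\begin{lemma}[VC dimension]
\label{lem:vc}
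The unions of at most $n$ translates of a fixed open or half-open
axis-parallel square have VC dimension at most $32n$.
\end{lemma}

\begin{proof}
Tile the plane by half-open cells with the same side as the square. A
translate meets at most four cells. Its intersection with a cell is the
product of an initial or final segment in each coordinate, which gives
four types. Let $F$ be a finite shattered set. Each $x\in F$ is the only
point of $F$ in some translate. Classify $x$ by its cell and the type of
that translate in the cell. The points of one class are incomparable in
the corresponding product order. They can therefore be listed so that both
coordinates are monotone, and any axis-parallel rectangle meets this list
in consecutive terms.

Let $F'$ consist of the odd-numbered terms of all lists, so that
$|F'|\geq|F|/2$. A translate that avoids $F\setminus F'$ contains at most
one term from each list, and hence at most $16$ points. Since $F'$ is cut
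out by $n$ translates, $|F'|\leq16n$.
\end{proof}

\begin{lemma}[Maximal inequalities for dependent points]
\label{lem:maximal}
Let $\xi$ be a random counting measure on $\mathcal G_w$ with total mass
$|\xi|\leq n$ and $\E|\xi|\leq M$. Let $\widehat\xi$ be the average of $m$
independent copies. Let $\mathcal S$ be a class as in Lemma~\ref{lem:vc},
or the class of set differences between two such classes. For
$0<s\leq M$, $\lambda=\log(\mathrm eM/s)$, and a universal $C$,
\begin{align}
\E\max_{S\in\mathcal S}|\widehat\xi(S)-\E\xi(S)|
&\leq Cn\sqrt{M/m},\label{eq:global}\\
\E\max_{S\in\mathcal S:\ \E\xi(S)\leq s}|\widehat\xi(S)-\E\xi(S)|
&\leq C\bigl(n\sqrt{s\lambda/m}+n^2\lambda/m\bigr).\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
We use two standard bounds. Let $\mathcal F$ be a finite function class
with bounded envelope $F$. Suppose that, for every law $\mathsf Q$ and
$0<\epsilon\leq1$, it is covered by $(K/\epsilon)^d$ balls of radius
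$\epsilon\|F\|_{L_2(\mathsf Q)}$ in $L_2(\mathsf Q)$, where
$K\geq\mathrm e$ and $d\geq1$. Then the expected maximal error of the
sample means is at most $C\{d\log K\cdot\E F^2/m\}^{1/2}$
\citep[Theorem~2.14.1]{VW}. If
$\max_f\E f^2\leq\varsigma^2\leq\E F^2$, it is also at most
$$
C\bigl\{(d\varsigma^2\lambda'/m)^{1/2}+d\|F\|_\infty\lambda'/m\bigr\},
\qquad\lambda'=\log\{K(\E F^2)^{1/2}/\varsigma\}
$$
\citep[Corollary~5.1]{CCK}.

Apply these to $f_S(\xi)=\xi(S)$, with envelope
$F(\xi)=\sqrt{n|\xi|}\leq n$. Since
$(f_S-f_{S'})^2\leq n\,\xi(S\triangle S')$,
$$
\|f_S-f_{S'}\|_{L_2(\mathsf Q)}^2\leq
\|F\|_{L_2(\mathsf Q)}^2\,\mu(S\triangle S'),
\qquad\mu:=\E_{\mathsf Q}\xi/\E_{\mathsf Q}|\xi|.
$$
The case $\E_{\mathsf Q}|\xi|=0$ is trivial. A set class of VC dimension
at most $d'$ has $L_1(\mu)$ covering numbers at most
$(C/\epsilon)^{Cd'}$ \citep{Haussler}. Covers for set differences are
obtained by taking products of covers at half the radius. By
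Lemma~\ref{lem:vc}, the covering condition thus holds with $d\leq Cn$ and
universal $K$. Now $\E F^2\leq nM$ gives \eqref{eq:global}. If
$s\leq\E|\xi|$, the choice $\varsigma^2=ns$ gives \eqref{eq:local}.
Otherwise \eqref{eq:local} follows from \eqref{eq:global} with $M=s$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
\label{app:main-upper}

Write $\gamma=\gamma_r>0$. Fix $q\in(0,1]$ and a pair in $\fB_r(\tau)$ with
$q/2<p\leq q$. Constants $C$ in this subsection depend only on $A_0$. Put
$$
N=2A_0n,\qquad\ell=\log N>2,\qquad J=\lceil28\ell^2\rceil,\qquad
h=R/J,\qquad g=q\gamma/4.
$$

\begin{lemma}[Tail profile]
\label{lem:profile}
Under \eqref{eq:mesh},
$$
\omega(2w)\leq g,\quad\omega(2h+2w)\leq g+q/\ell,\quad
\cL(R-2h-2w)\leq3q,\quad\cL(R/2-2w)\leq2qN^{4/5}.
$$
\end{lemma}

\begin{proof}
Since $\overline e<1$, both regimes give $x:=\cL(R)/q\leq2$. For
$0<u\leq1$ and $\epsilon=1-u^2$, H\"older's inequality yields
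$$
\cL(uR)=\sum_j(p_jA_0)^{\epsilon}\{p_jT_j(R)\}^{1-\epsilon}
\leq qN^\epsilon x^{1-\epsilon}.
$$
By \eqref{eq:mesh}, $2w\leq R/(62\ell)$, so $R/2-2w\geq0.45R$. Taking
$u=0.45$ proves the last claim. Next let $u=1-s/R$ with
$0\leq s\leq R/(2\ell)$. Then $\epsilon\leq2s/R\leq1/\ell$. Using
$x^{1-\epsilon}\leq x+\epsilon$, we obtain
$$
\omega(s)/q\leq x(N^\epsilon-1)+\epsilon N^\epsilon
\leq4\epsilon\ell+3\epsilon\leq14\ell s/R.
$$
The other claims follow, because $2h+2w\leq R/(2\ell)$,
$28q\ell w/R\leq g$, and $28q\ell h/R\leq q/\ell$.
\end{proof}

\paragraph{The search.}
For a center set $\Gamma$, let $\overline x$ be a point of $h\mathbb Z^2$
within $\ell_\infty$-distance $h/2$ of $x\in\Gamma$, and define
$$
V^\pm:=\HL\cap\bigcup_{x\in\Gamma}
\bigl(\overline x+[-(R\pm h),R\pm h)^2\bigr).
$$
Within $\HL$, these are unions of half-open grid cells of side $h$, and
$$
U_{R/2}\subseteq U_{R-2h}\subseteq V^-\subseteq U_R\subseteq V^+
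\subseteq U_{R+2h}\subseteq U_{3R/2}.
$$
Call $U_{R/2},V^-,U_R,V^+,U_{3R/2}$ the five sets of $\Gamma$. Draw
$m=\lceil Kn^2/(q\gamma^2)\rceil$ diagrams per group, where $K$ will be
chosen large in terms of $A_0$. Call $\Gamma$ \emph{feasible} if
\begin{align}
\widehat\Lambda_P(U_R)-\widehat\Lambda_Q(U_R)&\geq\tfrac34g,
\label{eq:f1}\\
\widehat\Lambda_P(V^-)-\widehat\Lambda_Q(V^+)&\geq\tfrac34g-q/\ell,
\label{eq:f2}\\
\widehat\Lambda_P(U_{R/2})-\widehat\Lambda_Q(U_{3R/2})
&\geq\tfrac34g-2qN^{4/5}.
\label{eq:f3}
\end{align}
If a feasible center set exists, choose one and list its five sets. Repeat
with the two samples exchanged. We show that, with probability at least
$9/10$, some listed set has $|\Delta(S)|\geq g/4$. By symmetry, assume that
Theorem~\ref{thm:population} holds without exchanging $P$ and $Q$. Since
$p\gamma\geq2g$, Lemma~\ref{lem:profile} shows that $\Gamma^\star$ satisfies
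the population versions of \eqref{eq:f1}--\eqref{eq:f3} with $g$ in place
of $3g/4$.

\paragraph{Near and far points.}
The following decomposition is used only in the analysis. Call an
observed point $Z_j$ \emph{near} if $\|Z_j-z_j\|_\infty<R-2h$, and
\emph{far} if $d_0(Z_j,z_j)\geq R-2h$. No point is both. Every observed
point in $V^+$ is one or the other, because $\dd>R-2h$ on $V^+$. By
\eqref{eq:rounded-tail} and Lemma~\ref{lem:profile}, the expected number of
far points in a diagram is at most $3q$.

Let $\mu_j(S)$ be the probability that feature $j$ is observed, is near,
and lies in $S$. Put $\nu_j=\widehat\mu_j-\mu_j$ and
$$
\chi^2:=\sum_{j\in\cJ}\ \sum_{c:\,\mu_j(c)>0}\frac{\nu_j(c)^2}{\mu_j(c)},
$$
where $c$ ranges over the cells of side $h$. Each $\mu_j$ charges at most
$(2J+1)^2$ cells, so $\E\chi^2\leq2n(2J+1)^2/m$.

\paragraph{The good event.}
Put $\zeta=n\sqrt{q/m}\leq4g/\sqrt K$ and
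$$
\err(S):=|\widehat\Lambda_P(S)-\Lambda_P(S)|
+|\widehat\Lambda_Q(S)-\Lambda_Q(S)|.
$$
By Markov's inequality, the following bounds hold together with
probability at least $9/10$, for a constant $C$ that does not depend on
$K$.
\begin{enumerate}[label=(\alph*)]
\item $\err(S)\leq C\zeta$ for the five sets of $\Gamma^\star$. Indeed, any
count has second moment at most $n^2q$.
\item $\err(U_{R/2})+\err(U_{3R/2})\leq C\sqrt n\,\zeta$ for every $\Gamma$.
Use \eqref{eq:global} with $M=nq$.
\item For every $\Gamma$, the far points contribute at most $C\zeta$ to
$\err(V^\pm)$. Apply \eqref{eq:global} to the far points of each
population, with $M=3q$.
\item $\sum_j|\nu_j(\HL)|\leq C\zeta$ and $\chi^2\leq CnJ^2/m$. The first
bound uses $\E|\nu_j(\HL)|\leq\sqrt{q/m}$.
\item $\err(U_R\setminus V^-)\leq C(\zeta+\zeta^2\ell/q)$ for every $\Gamma$
with $\Lambda(U_R\setminus V^-)\leq2q/\ell$. Use \eqref{eq:local} with
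$M=nq$ and $s=2q/\ell$, for which $\lambda\leq C\ell$.
\end{enumerate}
Work on this event. For large $K$, (a) makes $\Gamma^\star$ feasible. Let
$\Gamma$ be any feasible center set, and suppose for a contradiction that
$\Delta(S)<g/4$ for all five of its sets. We use twice the identity
\begin{equation}
\label{eq:layer}
\Lambda(S^+\setminus S^-)=\Delta(S^+)+\Delta(S^-)
-2\{\Lambda_P(S^-)-\Lambda_Q(S^+)\},\qquad S^-\subseteq S^+.
\end{equation}

\paragraph{Step 1: the wide boundary layer.}
Let $W=U_{3R/2}\setminus U_{R/2}$. By \eqref{eq:layer}, \eqref{eq:f3}, (b),
and $\zeta\leq q$,
$$
\Lambda(W)\leq4qN^{4/5}+C\sqrt n\,\zeta\leq CqN^{4/5}.
$$

\paragraph{Step 2: accuracy on the grid sets.}
Let $V$ be $V^-$ or $V^+$. Put $V_j=\HL\setminus V$ if $z_j\in U_R$, and
$V_j=V$ otherwise. In the first case, $V_j\setminus W$ is disjoint from
$U_{3R/2}$. In the second, it is contained in $U_{R/2}$. In both cases its
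points are at $d_0$-distance at least $R/2$ from $z_j$. Hence
$$
\sum_j\mu_j(V_j)\leq\Lambda(W)+\cL(R/2-2w)\leq CqN^{4/5}.
$$
Now $|\nu_j(V)|\leq|\nu_j(\HL)|+|\nu_j(V_j)|$, and $V_j$ is a union of
cells. The Cauchy--Schwarz inequality over pairs $(j,c)$ and (d) give
$$
\sum_j|\nu_j(V)|
\leq C\zeta+\Bigl\{\chi^2\sum_j\mu_j(V_j)\Bigr\}^{1/2}
\leq C\zeta\Bigl\{1+\bigl(J^2N^{4/5}/n\bigr)^{1/2}\Bigr\}\leq C\zeta.
$$
The last step uses $N=2A_0n$ and $J\leq29\log^2N$. Together with (c), this
proves $\err(V^\pm)\leq C\zeta$.

\paragraph{Step 3: the thin boundary layer.}
By \eqref{eq:layer}, \eqref{eq:f2}, and Step~2, for large $K$,
$$
0\leq\Lambda(V^+\setminus V^-)\leq2q/\ell-g+C\zeta\leq2q/\ell-g/2.
$$
This gives both $\Lambda(U_R\setminus V^-)\leq2q/\ell$ and $g\leq4q/\ell$.

\paragraph{Step 4: accuracy on $U_R$.}
For $K\geq16$ we have $\zeta\leq g\leq4q/\ell$, so (e) gives
$\err(U_R\setminus V^-)\leq C\zeta$. With Step~2, $\err(U_R)\leq C\zeta$. By
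\eqref{eq:f1}, $\Delta(U_R)\geq3g/4-C\zeta\geq g/4$ for large $K$. This is
the desired contradiction.

\medskip
The search therefore satisfies the hypotheses of
Lemma~\ref{lem:reduction} with $b=\gamma/16$ and $v=n^2$. That lemma gives
the upper bound. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:dependence}}
\label{app:tree}

Fix $q\in(0,1]$ and a pair in $\fB^\kappa(\tau)$ with $q/2<p\leq q$.
Constants are now universal. The Cauchy--Schwarz inequality over the
independent groups gives
\begin{equation}
\label{eq:variance}
\Var N_X(S)\leq\kappa\Lambda_P(S)\leq\kappa nq,
\end{equation}
and likewise for $Y$. Put $\rho=\tau/16$. Since $\rho-2w\geq\tau/20$,
\eqref{eq:stronger-noise} and \eqref{eq:rounded-tail} give
\begin{equation}
\label{eq:leak}
\sum_{j\in\cJ}\Pr\{I_j=1,\ d_0(Z_j,z_j)\geq\rho\}\leq p/2.
\end{equation}
We use two batches, each of $m=\lceil K\kappa n/q\rceil$ diagrams from each
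population, with $K$ large.

\paragraph{A forest from the first batch.}
Tile the plane by half-open cells of side $\rho$. Two cells are $i$ steps
apart if their integer indices have $\ell_\infty$-distance $i$. Their points
are then less than $(i+1)\rho$ apart. By \eqref{eq:variance},
$\sum_c\Var\widehat\Lambda(c)\leq2\kappa nq/m$. Chebyshev's inequality shows
that $\max_c|\widehat\Lambda(c)-\Lambda(c)|\leq q/200$ with probability at
least $19/20$. Work on this event.

Call a cell \emph{heavy} if $\widehat\Lambda(c)\geq q/50$. Heavy cells have
$\Lambda(c)\geq3q/200$, and every cell with $\Lambda(c)\geq q/36$ is heavy.
Each heavy cell owns itself. Each other cell within two steps of a heavy
cell is assigned one such cell as its owner. For a set $\mathcal V$ of
heavy cells, let $O(\mathcal V)$ be the part of $\HL$ covered by the cells
they own. Join two heavy cells when they are at most six steps apart. This
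graph has degree at most $168$. Choose a rooted spanning tree in each
component. Let $\mathcal F$ consist of the heavy cells and the sets
$O(\mathcal V)$ for which $\mathcal V$ is a vertex together with all its
descendants.

\paragraph{Some member of $\mathcal F$ separates the populations.}
Put $M=\max_{F\in\mathcal F}|\Delta(F)|$. We claim that $M\geq b_0q$, where
$b_0=1/(200\cdot168)$. We may assume $M\leq q/200$. Then every heavy cell
has $\Lambda_P(c)=\{\Lambda(c)+\Delta(c)\}/2\geq q/200$.

Consider a feature with $\dd(z_j)\geq\rho$. Its ball
$B_j=\{x:d_0(x,z_j)<\rho\}$ lies in the $3\times3$ block of cells around
$z_j$. By \eqref{eq:leak}, $\Lambda(B_j)\geq p/2>q/4$, so one of these nine
cells is heavy. All nine therefore have owners. These owners are within
three steps of the central cell, so they lie in one component
$\mathcal T$. Hence $B_j\subseteq O(\mathcal T)$, and we say that $j$
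belongs to $\mathcal T$.

Take $A$ from Lemma~\ref{lem:hall}, assuming by symmetry that
$A\subseteq\cJ_P$, and form $U_t$ from $\{z_j:j\in A\}$. Let
$A'=\{j\in\cJ_Q:z_j\in U_{12\rho}\}$. Then $A'\subseteq\cN(A)$, so
$|A'|<|A|$. Every feature in $A\cup A'$ has $\dd(z_j)\geq\rho$ and so belongs
to exactly one component. Choose a component $\mathcal T$ with more
features from $A$ than from $A'$. Let $\mathcal V$ be its set of cells that
meet $U_{8\rho}$, and put $S=O(\mathcal V)$. Let $\partial\mathcal V$ be the
set of cells in $\mathcal V$ with a neighbor in
$\mathcal T\setminus\mathcal V$. Three facts follow.
\begin{enumerate}[label=(\roman*)]
\item If $j\in A$ belongs to $\mathcal T$, the owners of its nine cells lie
within $4\rho$ of $z_j$. Thus $B_j\subseteq S\cap U_\rho$.
\item We have $S\subseteq U_{11\rho}$. If $j\in\cJ_Q$ appears in $S$ with
$d_0(Z_j,z_j)<\rho$, then $j\in A'$ and $j$ belongs to $\mathcal T$.
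\item Cells in $\partial\mathcal V$ do not meet $U_\rho$, since otherwise all
their neighbors would meet $U_{8\rho}$.
\end{enumerate}
Combining these facts with \eqref{eq:leak} gives
$$
\Delta(S)\geq p-\frac p2+\sum_{c\in\partial\mathcal V}\Lambda_P(c)
\geq\frac q4+\frac{q\,|\partial\mathcal V|}{200}.
$$
On the other hand, telescoping along paths from the root writes the
indicator of $\mathcal V$ as a signed sum of indicators of descendant
sets. There is at most one term for the root and one for each tree edge
with exactly one endpoint in $\mathcal V$. Hence
$\Delta(S)\leq(1+168|\partial\mathcal V|)M$. The two inequalities prove the
claim.

\paragraph{Selection from the second batch.}
Condition on the first batch. List the heavy cells in depth-first order,
each followed by the other cells it owns. Every member of $\mathcal F$ is
an interval in this list. Consider one independent group with $n'$
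features. Its $mn'$ possibly absent points in the second batch are
independent, and the expected number present is at most $mn'q$. After
symmetrization, and conditionally on the points, a sum over an interval is
the difference of two values of a simple random walk. Doob's $L^2$
inequality therefore bounds the expected contribution of this group to
$\max_{F\in\mathcal F}|\widehat\Delta(F)-\Delta(F)|$ by $8\sqrt{n'q/m}$.
Summing over the groups of both populations gives
$$
\E\max_{F\in\mathcal F}|\widehat\Delta(F)-\Delta(F)|
\leq16\sqrt{\kappa nq/m}\leq16q/\sqrt K.
$$
For large $K$, the maximum is at most $b_0q/4$ with probability at least
$19/20$. A member of $\mathcal F$ that maximizes $|\widehat\Delta|$ then has
$|\Delta|\geq b_0q/2$. List this set, or no set if $\mathcal F$ is empty.
Lemma~\ref{lem:reduction} applies with $b=b_0/2$ and $v=\kappa n$, which
completes the proof. \qed

\end{document}
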